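# A Direct Proof of the Arioli-Laratta Error Bound for the Projection of a Point onto a Linear Manifold

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The error bound of Arioli and Laratta for the projection of a point onto a linear manifold, computed from an inexact orthogonal factorization of a full rank matrix, is derived from a single identity. No perturbation theorem is used. A smallness condition on the residual of the factorization is retained, the condition on the loss of orthogonality is removed, and the resulting bound is never larger than theirs. Their first order bounds for the rounding errors in two projection algorithms, with scalar products accumulated in double precision, are also proved by one short argument.

## 1. INTRODUCTION

Let $A$ be a real $n\times m$ matrix of rank $m\leqslant n$, and let $b$ and $p$ be real vectors of dimensions $m$ and $n$. The projection of $p$ onto the manifold

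$$A^Tx=b \tag{1.1}$$

is the solution $x^*$ of

$$\min_{A^Tx=b}\tfrac12\|x-p\|^2. \tag{1.2}$$

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $A^+$ is the pseudoinverse of $A$, and $K(A)=\|A\|\,\|A^+\|$.

In [1] Arioli and Laratta analyze two algorithms for (1.2), one of which extends the method of Huang [2]. Their main result, [1, Theorem 4.3], bounds the error caused by a factorization $A\approx QR$ in which neither the product nor the orthogonality of $Q$ is exact. Its proof passes through the exact solution $\hat x$ of a perturbed problem. The distance from $x^*$ to $\hat x$ is bounded by a perturbation theorem quoted from [3]. The distance from $\hat x$ to the approximate solution is bounded by estimating $(Q^TQ)^{-1}$. The first bound is then substituted into the second, and the two are added. Four further theorems, [1, Theorems 5.1–5.4], account for the rounding errors in the algorithms themselves.

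The perturbation of (1.2) has also been studied by Wei [4] and Ding [5], and for $p=0$ by Demmel and Higham [6] and Zeng [7]. A result of this kind can replace the first stage of the proof in [1], but leaves the other stages in place. Björck and Paige [8] give a backward stable way of using the modified Gram-Schmidt factors, through a different algorithm.

Here we compare the approximate solution with $x^*$ directly. The error is a sum of two terms, and both are estimated from one inequality for the residual. The auxiliary problem, the quoted theorem, the inverse of $Q^TQ$, and the substitution all drop out. The splitting along a perturbed range and its orthogonal complement, which we use, is classical (see Wedin [9]), and for exactly orthonormal $Q$ our argument is essentially the classical one. What is added is the observation that the same splitting also measures the loss of orthogonality.

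Sections 2 and 3 fix the notation and recall the algorithms. Section 4 contains the whole proof of the main theorem. In Section 5 the four roundoff theorems of [1] are obtained together.

## 2. DATA PERTURBATION

The only facts needed about $x^*$ are the optimality conditions

$$A^Tx^*=b,\qquad x^*-p=Ay\quad\text{for some } y. \tag{2.1}$$

We measure a perturbation $G$ of $A$ by a number $\theta$ such that

$$\|Gz\|\leqslant\theta\|Az\|\quad\text{for all } z,\qquad 0\leqslant\theta<1, \tag{2.2}$$

and we put $\eta=\theta/(1-\theta)$. Under (2.2) the matrix $A+G$ has full rank, because $\|(A+G)z\|\geqslant(1-\theta)\|Az\|$.

The hypothesis of [1] is $K(A)\|G\|/\|A\|<1$. Since $z=A^+Az$, it implies (2.2) with

$$\theta=\|G\|\,\|A^+\|,\qquad \eta=\hat K(A)\frac{\|G\|}{\|A\|},\qquad\text{where}\quad \hat K(A)=\frac{K(A)}{1-\|G\|\,\|A^+\|}. \tag{2.3}$$

Unlike that hypothesis, (2.2) is unaffected by a common scaling of the columns of $A$ and $G$. Scale invariant bounds for $p=0$ go back at least to [6].

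## 3. THE ALGORITHMS

Let $Q$ be an $n\times m$ matrix with columns $q_j$, let $R$ be a nonsingular $m\times m$ matrix, and define

$$G=QR-A,\qquad E=Q^TQ-I,\qquad d=R^{-T}b. \tag{3.1}$$

Our $Q,R,d$ are the normalized quantities $Q',R',d'$ of [1]. Both algorithms have the form

$$x^{(0)}=p,\qquad x^{(j)}=x^{(j-1)}+q_j\left(d_j-q_j^Tz_j\right),\quad j=1,\cdots,m. \tag{3.2}$$

*Algorithm I* takes $z_j=p$, and *Algorithm II* takes $z_j=x^{(j-1)}$. They are (3.4) and (3.6) of [1], respectively.

Let $Q_i$ consist of the first $i$ columns of $Q$, and $d^{(i)}$ of the first $i$ entries of $d$. In exact arithmetic Algorithm I produces

$$x'^{(i)}=p+Q_i\left(d^{(i)}-Q_i^Tp\right),\qquad x'=x'^{(m)}=p+Q(d-Q^Tp). \tag{3.3}$$

Algorithm II produces the same vectors if $E=0$. Its deviation from them in general is included in the bounds of Section 5.

## 4. BASIC RESULTS FOR THE ERROR ANALYSIS

THEOREM 4.1. *Let $G$, $E$, and $x'$ be given by* (3.1) *and* (3.3), *and let* (2.2) *hold. Then, if $m<n$,*

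$$\|x'-x^*\|\leqslant\|Q\|^2\eta\,\|x^*\|+\left(\|E\|+\theta\right)\|x^*-p\|, \tag{4.1}$$

*and if $m=n$,*

$$\|x'-x^*\|\leqslant\|Q\|^2\eta\,\|x^*\|+\|E\|\,\|x^*-p\|. \tag{4.2}$$

*Proof.* Put $r=x^*-p=Ay$. From $b=(QR-G)^Tx^*$ we get $d=Q^Tx^*-(GR^{-1})^Tx^*$, and so

$$x'-x^*=(QQ^T-I)\,r-Q\,(GR^{-1})^Tx^*. \tag{4.3}$$

By (2.2), $\|Gz\|\leqslant\theta\|QRz\|+\theta\|Gz\|$ for every $z$. Hence $\|GR^{-1}\|\leqslant\eta\|Q\|$, and the last term of (4.3) has norm at most $\|Q\|^2\eta\|x^*\|$.

For the other term, write $r=r_1+r_2$, with $r_1$ in the range of $Q$ and $r_2$ orthogonal to it. On that range the eigenvalues of the symmetric matrix $QQ^T$ are eigenvalues of $Q^TQ=I+E$, and on its orthogonal complement $QQ^T$ vanishes. Therefore

$$\|(QQ^T-I)\,r\|\leqslant\|E\|\,\|r\|+\|r_2\|.$$

Finally, $\|r_2\|$ is the distance from $r$ to the range of $Q$, so

$$\|r_2\|\leqslant\|Ay-QRy\|=\|Gy\|\leqslant\theta\|r\|.$$

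If $m=n$, then $QR=A+G$ is nonsingular and $r_2=0$. ∎

The main theorem of [1] follows by enlarging the coefficients.

COROLLARY 4.1 [1, Theorem 4.3]. *Suppose that $K(A)\|G\|/\|A\|<1$ and $\|E\|<1$, and put*

$$\kappa=\|Q\|^2\frac{\|E\|}{1-\|E\|}.$$

*Then, if $m<n$,*

$$\|x^*-x'\|\leqslant\hat K(A)\frac{\|G\|}{\|A\|}(1+\kappa)\left(\|x^*\|+\|x^*-p\|\right)+\kappa\|x^*-p\|, \tag{4.4}$$

*and if $m=n$,*

$$\|x^*-x'\|\leqslant\hat K(A)\frac{\|G\|}{\|A\|}(1+\kappa)\|x^*\|+\kappa\|x^*-p\|. \tag{4.5}$$

*Proof.* Take $\theta$ and $\eta$ from (2.3). Since $1-\|E\|\leqslant\|Q\|^2\leqslant1+\|E\|$, we have $\|E\|\leqslant\kappa$ and $\|Q\|^2\leqslant1+\kappa$. Insert these inequalities and $\theta\leqslant\eta(1+\kappa)$ in (4.1) and (4.2). ∎

Divided by $\|x^*\|$, these are exactly the formulas (4.13) and (4.14) of [1].

The two theorems on which the proof in [1] rests are now special cases. Let $\hat x$ be the projection of $p$ onto $(A+G)^Tx=b$, that is, onto $Q^Tx=d$. Theorem 4.1, applied to an exact orthonormal factorization of $A+G$, gives

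$$\|\hat x-x^*\|\leqslant\eta\|x^*\|+\theta\|x^*-p\|, \tag{4.6}$$

where the last term is absent if $m=n$. Applied with $QR$ in place of $A$, so that $\theta=0$, it gives $\|x'-\hat x\|\leqslant\|E\|\,\|\hat x-p\|$. These bounds contain [1, Theorems 4.1 and 4.2].

Equality can occur in (4.2). For $m=n=1$, $A=1$, $Q=q>0$, and $R=(1-\theta)/q$, the identity (4.3) reads $x'-x^*=(q^2-1)r+q^2\eta x^*$, and the two terms may have the same sign.

## 5. ROUNDOFF ERROR ANALYSIS

We use the mixed precision arithmetic of [1]. Each operation has relative error at most eps, and there is no underflow or overflow. The computed scalar product of $u$ and $v$ is $u^Tv(1+\delta)+O(\mathrm{eps}^2\|u\|\,\|v\|)$, with $|\delta|\leqslant\mathrm{eps}$.

Let $\bar q_j$ and $\bar d_j$ be the stored columns and right hand sides, and assume that the $\bar q_j$ are linearly independent. As in [1], the errors of the triangular solve for $\bar d$ are regarded as part of $R$, and hence of $G$. There are two cases.

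*(a) Modified Gram-Schmidt method.* Here $q_j=\bar q_j/\|\bar q_j\|$ and $d_j=\bar d_j/\|\bar q_j\|$. The correction in (3.2) is evaluated as $\bar q_j\left[(\bar d_j-\bar q_j^Tz_j)/(\bar q_j^T\bar q_j)\right]$.

*(b) Householder and Givens methods.* Here $q_j=\bar q_j$ and $d_j=\bar d_j$, and the correction is evaluated without division. We assume $E=O(\mathrm{eps})$, as holds for these methods.

Let $\bar x^{(j)}$ be the computed iterates, so that now $z_j=p$ or $z_j=\bar x^{(j-1)}$. Fix $i\leqslant m$, let $\hat x^{(i)}$ be the projection of $p$ onto $Q_i^Tx=d^{(i)}$, and put

$$h=\hat x^{(i)}-p,\qquad \rho=\|h\|.$$

For $j\leqslant i$ we have $d_j=q_j^T\hat x^{(i)}$. The exact correction $s_j$ formed from $z_j$, and the vector $x'^{(j)}$, are therefore

$$s_j=q_jq_j^T\left(\hat x^{(i)}-z_j\right),\qquad x'^{(j)}=p+Q_jQ_j^Th. \tag{5.1}$$

By induction on $j$, the vectors $s_j$ and $\bar x^{(j)}$ are bounded by a multiple of $\|p\|+\rho$. In the estimates for vectors below, $O(\mathrm{eps}^l)$ stands for at most $C(\|p\|+\rho)\,\mathrm{eps}^l$ when eps is sufficiently small. The constant $C$ depends only on $n$, $m$, and the constant assumed in (b).

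LEMMA 5.1. *For $j\leqslant i$ we have $\bar x^{(j)}=\bar x^{(j-1)}+s_j+\tau_j$, with*

$$\|\tau_j\|\leqslant\left(\|z_j\|+k\|s_j\|+\|\bar x^{(j)}\|\right)\mathrm{eps}+O(\mathrm{eps}^2), \tag{5.2}$$

*where $k=4$ in case* (a) *and $k=2$ in case* (b).

*Proof.* We list the errors to first order. Rounding $\bar q_j^Tz_j$ changes the correction by at most $\|z_j\|\,\mathrm{eps}$. The subtraction and the multiplication by $\bar q_j$ each change every component of the correction by a relative amount of at most eps. In case (a) so do the evaluation of $\bar q_j^T\bar q_j$ and the division. The final addition contributes at most $\|\bar x^{(j)}\|\,\mathrm{eps}$. ∎

THEOREM 5.1. *In both cases* (a) *and* (b), *the error $w^{(i)}=\bar x^{(i)}-x'^{(i)}$ satisfies, for Algorithm* I,

$$\|w^{(i)}\|\leqslant i\left[2\|p\|+\left(\|Q_i\|^2+4\right)\rho\right]\mathrm{eps}+O(\mathrm{eps}^2), \tag{5.3}$$

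*and for Algorithm* II,

$$\|w^{(i)}\|\leqslant(i-1)\|Q_i\|\,\|E\|\,\rho+i\left[2\|p\|+8\rho\right]\mathrm{eps}+O(\mathrm{eps}^2). \tag{5.4}$$

*Proof.* For Algorithm I, $s_j=q_jq_j^Th=x'^{(j)}-x'^{(j-1)}$, so $w^{(j)}=\tau_1+\cdots+\tau_j$. By (5.1), up to terms $O(\mathrm{eps})$,

$$\|s_j\|\leqslant\rho,\qquad\|\bar x^{(j)}\|\leqslant\|p\|+\|Q_i\|^2\rho .$$

Summing (5.2) over $j$ gives (5.3).

For Algorithm II put $T_j=I-q_jq_j^T$. Since $\|q_j\|^2\leqslant2$, we have $\|T_j\|\leqslant1$. From (5.1),

$$\bar x^{(j)}-\hat x^{(i)}=T_j\left(\bar x^{(j-1)}-\hat x^{(i)}\right)+\tau_j, \tag{5.5}$$

$$w^{(j)}=T_jw^{(j-1)}-q_j\left(q_j^TQ_{j-1}\right)Q_{j-1}^Th+\tau_j, \tag{5.6}$$

where $w^{(0)}=0$ and the middle term of (5.6) is absent for $j=1$.

By (5.5), all the iterates up to the $i$th stay within $\rho+O(\mathrm{eps})$ of $\hat x^{(i)}$. Up to terms $O(\mathrm{eps})$, therefore, $\|s_j\|\leqslant\rho$, and both $\|z_j\|$ and $\|\bar x^{(j)}\|$ are at most $\|p\|+2\rho$. Thus (5.2) gives

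$$\|\tau_j\|\leqslant\left(2\|p\|+8\rho\right)\mathrm{eps}+O(\mathrm{eps}^2).$$

The row vector $q_j^TQ_{j-1}$ is a submatrix of $E$, so the middle term of (5.6) has norm at most $\|q_j\|\,\|E\|\,\|Q_i\|\,\rho$. The factor $\|q_j\|$ equals 1 in case (a), and replacing it by 1 costs $O(\mathrm{eps}^2)$ in case (b). Taking norms in (5.6) and summing gives (5.4). ∎

The recurrence (5.6) and the use of $\|T_j\|\leqslant1$ come from [1]. Following the distance to a solution, as in (5.5), is the usual device for the Kaczmarz iteration; see [10] for its use in floating point arithmetic. Because this bounds the iterates in advance, the monotone matrix argument and the geometric sums of [1] are not needed.

We now check that Theorem 5.1 contains [1, Theorems 5.1–5.4]. We have $\|Q_i\|^2\leqslant i$ in case (a) and $\|Q_i\|=1+O(\mathrm{eps})$ in case (b). The coefficients of eps then compare as follows.

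| Case, algorithm | Theorem 5.1 | Bound in [1] | Formula in [1] |
|---|---|---|---|
| (a), I | $2i\Vert p\Vert+i(i+4)\rho$ | $(12i+6)\Vert p\Vert+(6i+3)(i+1)\rho$ | (5.26) |
| (a), II | $2i\Vert p\Vert+8i\rho$ | $12i\Vert p\Vert+12(i^2+1)\rho$ | (5.32) |
| (b), I | $2i\Vert p\Vert+5i\rho$ | $(8i+4)(\Vert p\Vert+\rho)$ | (5.37) |
| (b), II | $2i\Vert p\Vert+8i\rho$ | $8i(\Vert p\Vert+\rho)$ | (5.42) |

The first term of (5.4) is at most $(i-1)i^{1/2}\|E\|\rho$ in case (a), and $(i-1)\|E\|\rho+O(\mathrm{eps}^2)$ in case (b). In [1] the same terms occur, multiplied by $1+6i\,\mathrm{eps}$ and $1+4i\,\mathrm{eps}$. The single step bounds of those four theorems follow from (5.2), using $\|s_j\|\leqslant\|\bar x^{(j)}\|+\|\bar x^{(j-1)}\|+O(\mathrm{eps})$ and, for the first step, $w^{(1)}=\tau_1$.

REMARK. In case (b), [1, Theorems 5.3 and 5.4] list only the hypothesis $\|Q\|=1+O(\mathrm{eps})$. This is enough, since we used more only for the middle term of (5.6). Put $t=\max(0,\|Q\|^2-1)=O(\mathrm{eps})$. The spectrum of $E$ lies in $[-\|E\|,t]$, and an off-diagonal block is unchanged by adding a multiple of $I$, so $\|q_j^TQ_{j-1}\|\leqslant\frac12(t+\|E\|)$. Since $t\leqslant\min(1,\|E\|)$, the middle term has norm at most $\frac12(1+t)(t+\|E\|)\rho\leqslant(\|E\|+t^2)\rho$, as required.

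Under (2.2), the total error $\|\bar x^{(m)}-x^*\|$ is bounded by adding the bounds of Theorem 4.1 and of Theorem 5.1 with $i=m$. In the latter, (4.6) gives

$$\rho\leqslant\eta\|x^*\|+(1+\theta)\|x^*-p\|,$$

where $1+\theta$ may be replaced by 1 if $m=n$. The estimates of $\|G\|$ and $\|E\|$ for the individual factorization methods, collected in [1, Section 5], are not reproved here. They can be inserted in these bounds unchanged.

## 6. CONCLUSIONS

The main theorem of [1] follows from the identity (4.3) and two applications of the inequality (2.2). The condition $\|E\|<1$ and the triangularity of $R$ play no part in Theorem 4.1.

The proof also shows where the product $K(A)\|x^*-p\|$ in the error bounds comes from. It enters through $r_2$, the part of $x^*-p$ that the computed range misses, and through $E$ when the loss of orthogonality is proportional to $K(A)$. The first source is absent when $m=n$, and the second is absent in case (b). This agrees with the conclusion of [1] that the product drops out for square systems factored by the Householder or Givens method.
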